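\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\LR}{\mathcal{L}}

\title{Angular Synchronization at Fine Resolution:\\ Graph Partitions and Sharp Information Theoretic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The angular synchronization problem asks for $n$ unknown angles, given noisy measurements of their offsets along the edges of a graph. We study Singer's model, in which the angles take $L$ values and each measurement is exact with probability $p$ and uniformly random otherwise. Singer bounded from below the entropy that the measurements leave in the angles. We determine this entropy for every graph and all $p$ and $L$, up to an additive error $O(n\log^{2/3}L)$, by an optimization over partitions of the vertices. For $L\to\infty$ we obtain a sharp criterion for recovering a positive fraction of the angles, in terms of dense subgraphs of exact measurements. Its negative half holds on all graphs. Its positive half needs an expansion condition, which all dense graphs satisfy. On the complete graph with $L\to\infty$, recovery jumps from nothing to almost everything at Singer's Shannon bound if $L\le n^{1+o(1)}$. If $L=n^{\alpha}$ with $\alpha>1$, it begins strictly below that bound, at a point that we identify. For large fixed $L$ we close the factor $\sqrt2$ between the bounds of Perry, Wein, Bandeira and Moitra, up to a relative error $O(\log^{-1/3}L)$. The results place no limit on running time.
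\end{abstract}

\section{Introduction}\label{sec:intro}

In angular synchronization one wishes to determine angles $\theta_1,\ldots,\theta_n$, up to a common shift, from measurements $\delta_{ij}$ of some of the offsets $\theta_i-\theta_j$. The measured pairs are the $m$ edges of a graph $G$ with edge set $E$. Without noise, a spanning tree determines the answer. The question of this paper is how many of the measurements can be outliers before the answer is lost.

We use the discretized model of Singer \cite[Section 5]{Singer}. The angles are independent and uniform in $\Z_L$, where $a\in\Z_L$ stands for $2\pi a/L$. Each edge is \emph{good} with probability $p\in(0,1)$, independently of everything else, and $\Gamma\subseteq E$ is the unobserved set of good edges. The measurements are
\begin{equation}\label{model}
\delta_{ij}=\theta_i-\theta_j\ \text{ on }\Gamma,\qquad \delta_{ij}\text{ independent and uniform in }\Z_L\ \text{ on }E\setminus\Gamma .
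\end{equation}
A measurement is correct with probability $p'=p+(1-p)/L$. With natural logarithms, put
\[
\Lambda=\log L,\qquad I=p'\log(Lp')+(1-p')\log(1-p),\qquad w=I/p .
\]
Thus $\Lambda$ is the entropy of one angle, $I$ is the mutual information between an offset and its measurement, and $w$ is the information per good edge. If $pL\to0$, then $I\sim(L-1)p^2/2$.

The accuracy of an estimate $\hat\theta$ is its overlap $\ov(\hat\theta)=\max_a\frac1n\#\{i:\hat\theta_i=\theta_i+a\}$. We say that \emph{partial recovery is possible} if some estimator has overlap at least $1/L+\Omega(1)$ with probability tending to one (w.h.p.). Let $z\in\mathbb C^n$ have entries $n^{-1/2}e^{2\pi\imath\theta_i/L}$. We say that \emph{nothing can be recovered} if $\ov(\hat\theta)-1/L\to0$ and $\langle v,z\rangle\to0$ in probability, for every estimate $\hat\theta$ and every unit vector $v$ computed from $\delta$. The second condition rules out even a coarse correlation with the true angles.

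Singer showed that on the complete graph the eigenvector method correlates with $z$ once $p>1/\sqrt n$; see also \cite{RG}. To compare this with the best possible method, he proved that
\begin{equation}\label{singer}
H(\theta\mid\delta)\ge n\Lambda-mI .
\end{equation}
So all the angles cannot be recovered below the \emph{Shannon bound} $mI=n\Lambda$. For decoding individual angles he obtained the weaker requirement $2mI\ge n\Lambda$, and he left open what can be done in between. He concluded that the eigenvector method is optimal up to a factor that depends on $L$.

Perry, Wein, Bandeira and Moitra \cite{PWBM} studied the complete graph with fixed $L\ge3$ and $p=\lambda/\sqrt n$. They proved that the data cannot be reliably distinguished from pure noise, or can be, when respectively
\begin{equation}\label{pwbm}
\lambda^2<\frac{2(L-1)\log(L-1)}{L(L-2)},\qquad\qquad \lambda^2>\frac{4\log L}{L-1}.
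\end{equation}
For large $L$ the same factor of two remains. Chen, Suh and Goldsmith \cite{CSG} allowed growing $L$ and general graphs, but treated exact recovery, which is governed by minimum cuts. Variational formulas for the mutual information are known on the complete graph for a fixed prior or group with Gaussian noise \cite{LM,YWF}. They do not cover general graphs or growing $L$.

In this paper we replace (\ref{singer}) by a two-sided estimate. For a partition $P$ of the vertices, let $|P|$ be the number of parts and let $\partial P$ be the set of edges between different parts. Define
\begin{equation}\label{psi}
V(P)=\Lambda|P|-w\,|\Gamma\cap\partial P|,\qquad \Psi=\max_P V(P).
\end{equation}
The right side of (\ref{singer}) is $\E V(P)$ for the partition into singletons. Throughout, $C$ denotes absolute constants.

\begin{theorem}\label{thm:entropy}
For every graph, every $L\ge2$ and every $p\in(0,1)$,
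\[
\bigl|H(\theta\mid\delta)-\E\Psi\bigr|\le Cn\Lambda^{2/3}.
\]
If $w\le\Lambda^{1/3}$, the same holds with $\max_P\{\Lambda|P|-I|\partial P|\}$ in place of $\E\Psi$.
\end{theorem}

The error is a fraction $C\Lambda^{-1/3}$ of the prior entropy $n\Lambda$, however $L$ compares with $n$. The proof also describes the errors of an estimator, and this leads to a recovery threshold. Let $e_\Gamma(S)$ be the number of good edges inside a vertex set $S$. Call a sequence of graphs \emph{diffuse} if for every $\eta>0$ there is $\kappa>0$ such that, for large $n$, every partition into parts of size at most $\kappa n$ has at most $\eta m$ edges inside its parts. All simple graphs with $m=\Omega(n^2)$ are diffuse.

\begin{theorem}\label{thm:dense}
Let $n\to\infty$ and $L\to\infty$ at arbitrary rates.
\begin{enumerate}
\item[(a)] Suppose that for every $\kappa>0$ there is $\varepsilon>0$ such that w.h.p.\ all sets with $|S|\ge\kappa n$ satisfy $w\,e_\Gamma(S)\le(1-\varepsilon)\Lambda|S|$. Then nothing can be recovered.
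\item[(b)] Suppose that the graphs are diffuse and that, for some $\kappa,\varepsilon>0$, w.h.p.\ some set with $|S|\ge\kappa n$ satisfies $w\,e_\Gamma(S)\ge(1+\varepsilon)\Lambda|S|$. Then partial recovery is possible.
\end{enumerate}
\end{theorem}

For the usual measurement graphs the criterion can be evaluated. Simple graphs with degrees $d_i$ and average degree $d$ are \emph{nearly regular} if $\sum_i|d_i-d|=o(m)$. They are \emph{well connected} if, for each fixed $\eta>0$, every cut with at least $\eta n$ vertices on each side has $\Omega(m)$ edges. The Erd\H os--R\'enyi graph $G(n,d/n)$ with $d\to\infty$ has both properties w.h.p. This includes the complete graph, where $d=n$.

We use the following known facts \cite{AS,DD1,DD2}. For fixed $c>0$, the largest ratio of edges to vertices among the subgraphs of $G(n,c/n)$ converges in probability to a constant $\varrho(c)$. On $[1,\infty)$ the function $\varrho$ is continuous, strictly increasing and unbounded, with $\varrho(1)=1$. For $1<\alpha<\infty$ define $c_\alpha$ by $\varrho(c_\alpha)=\alpha/(\alpha-1)$, and set $c_\infty=1$.

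\begin{theorem}\label{thm:explicit}
Let $d\to\infty$ and $L\to\infty$.
\begin{enumerate}
\item[(a)] Let $G$ be nearly regular, let $L\le d^{1+o(1)}$, and fix $\varepsilon\in(0,1)$. If $mI\le(1-\varepsilon)n\Lambda$, nothing can be recovered. If $mI\ge(1+\varepsilon)n\Lambda$, some estimator w.h.p.\ has the correct offset on all but $o(m)$ edges. If $G$ is also well connected, its overlap tends to $1$ in probability.
\item[(b)] Let $G\sim G(n,d/n)$, let $\log L/\log d\to\alpha\in(1,\infty]$, and let $p=c/d$ with $c$ fixed. If $c<c_\alpha$, nothing can be recovered. If $c>c_\alpha$, partial recovery is possible.
\end{enumerate}
\end{theorem}

Since $I$ is convex in $p$ and vanishes at $0$, part (a) locates the critical probability $p_c$ within a factor $1+o(1)$. Table \ref{tab} lists its values for the complete graph. In part (b) the Shannon bound corresponds to $c/2=\alpha/(\alpha-1)$. Deleting isolated vertices shows that $\varrho(c)>c/2$, so here recovery begins strictly below the Shannon bound.

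\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
resolution & $p_c$, up to a factor $1+o(1)$\\ \hline
$L\to\infty$ and $L\log L\ll n$ & $2\sqrt{\log L/(nL)}$\\
$L\log L\gg n$ and $L\le n^{1+o(1)}$ & $2\log L\big/\bigl(n\log(L\log L/n)\bigr)$\\
$L=n^{\alpha+o(1)}$, $\alpha>1$ & $c_\alpha/n$\\
$\log L\gg\log n$ & $1/n$\\ \hline
\end{tabular}
\caption{The threshold for partial recovery on the complete graph.}\label{tab}
\end{table}

Our last result treats fixed $L$. It shows that the second bound in (\ref{pwbm}) is the asymptotically correct one.

\begin{theorem}\label{thm:fixed}
There are absolute constants $C_1$ and $L_0$ with the following property. Fix $L\ge L_0$ and $\lambda>0$, put $\varepsilon_L=C_1\Lambda^{-1/3}$, and consider the complete graph with $p=\lambda/\sqrt n$.
\begin{enumerate}
\item[(a)] If $\lambda^2\le(1-\varepsilon_L)\frac{4\Lambda}{L-1}$, nothing can be recovered, and the law of $\delta$ is contiguous to the uniform law.
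\item[(b)] If $\lambda^2\ge(1+\varepsilon_L)\frac{4\Lambda}{L-1}$, some estimator has overlap at least $3/4$ w.h.p.
\end{enumerate}
\end{theorem}

Section \ref{sec:method} describes the estimator. In Section \ref{sec:potts} we compare its error with a Potts model and prove Theorem \ref{thm:entropy}. The thresholds are derived in Section \ref{sec:thresholds}. Section \ref{sec:connections} relates the results and the tools to work on other models, and Section \ref{sec:summary} is a summary.

\section{The Posterior Sampling Method}\label{sec:method}

Our estimator is a sample $\theta'$ from the posterior distribution $\pi(\cdot\mid\delta)$. Before sampling we may replace each measurement, independently with some probability, by a uniform one. This turns the model into the same model with any smaller $p$. Hence positive results extend to larger $p$ and negative results to smaller $p$. We refer to this as \emph{monotonicity}.

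For an edge $e=\{i,j\}$ and $y\in\Z_L^n$, let $W_e(y)=1-p+pL\,\mathbf 1\{\delta_{ij}=y_i-y_j\}$. Then $\pi(y\mid\delta)$ is proportional to $\prod_eW_e(y)$. For $x\in\Z_L^n$ let $\partial x$ be the set of edges with $x_i\ne x_j$. The error $\theta'-\theta$ equals $x$ with probability $R(x)/Z$, where
\begin{equation}\label{RZ}
R(x)=\prod_{e\in\partial x}\frac{W_e(\theta+x)}{W_e(\theta)},\qquad Z=\sum_xR(x)=\frac1{\pi(\theta\mid\delta)} .
\end{equation}
In particular $H(\theta\mid\delta)=\E\log Z$.

Let $\Sigma\supseteq\Gamma$ be the set of correct measurements, and put
\[
\zeta=\log(Lp')=\log(1+p(L-1)),\qquad J=\zeta-\log(1-p).
\]
Then
\begin{equation}\label{density}
\log W_e(\theta)=I+J\,(\mathbf 1\{e\in\Sigma\}-p').
\end{equation}
We will need the inequalities
\begin{equation}\label{channel}
I\ge\frac{p'\zeta^2}{2+\zeta},\qquad \zeta-2\le w\le\min(J,\Lambda)\le\zeta+1 .
\end{equation}
To prove the first, apply $a\log(a/b)\ge a-b$ with $a=1-p'$ and $b=1-1/L$. This gives $I\ge p'(\zeta-1+e^{-\zeta})$, and we then use $e^{-\zeta}\ge(2-\zeta)/(2+\zeta)$. Since $p'\ge p$, it follows that $w\ge\zeta-2$. Convexity of relative entropy gives $I\le p\Lambda$. Also $I-pJ=(1-p)J/L+\log(1-p)\le0$, because $(1-p)(e^J-1)/L=p$. Finally, $J\le\zeta+\log2$ if $p\le1/2$, and $\Lambda\le\zeta+\log 2$ otherwise.

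If the posterior sample recovers nothing, then no other method does.

\begin{lemma}\label{lem:nothing}
Let $L$ be fixed or tend to infinity. If $\ov(\theta')-1/L\to0$ in probability, then nothing can be recovered.
\end{lemma}

\begin{proof}
Let $f(x)$ be the empirical distribution of the entries of $x$, and let $u$ be the uniform distribution on $\Z_L$. Then
\[
\|f(x)-u\|_2^2=\frac1{n^2}\sum_{i,j}\mathbf 1\{x_i=x_j\}-\frac1L\le\max_af_a(x)-\frac1L .
\]
Let $\pi_{ij}$ be the posterior law of $\theta_i-\theta_j$, where $i,j$ are independent uniform vertices. Given $\delta$, the vectors $\theta$ and $\theta'$ are independent with the same law. Therefore
\[
\sigma:=\E\|\pi_{ij}-u\|_2^2=\E\|f(\theta'-\theta)-u\|_2^2\to0 .
\]
For any estimator, $\E\|f(\hat\theta-\theta)-u\|_2^2=\E[\pi_{ij}(\hat\theta_i-\hat\theta_j)-1/L]\le\sqrt\sigma$. This proves the claim about overlaps.

Let $M=\E[zz^*\mid\delta]$ and $U=(\theta'_i-\theta'_j)-(\theta_i-\theta_j)$. For a unit vector $v$ computed from $\delta$,
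\[
\E|\langle v,z\rangle|^2=\E\,v^*Mv\le(\E\|M\|_F^2)^{1/2},\qquad \E\|M\|_F^2=\E e^{2\pi\imath U/L}.
\]
The last expectation is the mean squared modulus of a Fourier coefficient of $\pi_{ij}-u$. It is therefore at most $L\sigma$, which settles the case of fixed $L$.

Now let $L\to\infty$. Multiplication by a unit of $\Z_L$ preserves the joint law of $(\theta,\delta,\theta')$. So $\Pr(U=a)$ has the same value $q_r$ at all $\varphi(r)$ elements $a$ of order $r$, where $\varphi$ is Euler's function. By Cauchy--Schwarz, $q_r\le\E\|\pi_{ij}\|_2^2=\sigma+1/L$. The primitive $r$th roots of unity sum to $0$ or $\pm1$, and $\sum_{r\mid L}\varphi(r)q_r=1$. Hence, for every $r_0$,
\[
\E e^{2\pi\imath U/L}\le\sum_{r\mid L}q_r\le r_0\Bigl(\sigma+\frac1L\Bigr)+\max_{r>r_0}\frac1{\varphi(r)} .
\]
Let $n\to\infty$ and then $r_0\to\infty$.
\end{proof}

The next lemma controls all partitions at the price of a union bound over the $2^n$ cuts. Here and in Section \ref{sec:potts}, graphs may have parallel edges.

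\begin{lemma}\label{lem:cuts}
Let $A$ contain each edge of $G$ independently with probability $r$, and let $\Delta(A)=\max_P\bigl||A\cap\partial P|-r|\partial P|\bigr|$. For $s\ge1$,
\[
\Pr\bigl(\Delta(A)>4s(\sqrt{rmn}+n)\bigr)\le2e^{-sn}.
\]
\end{lemma}

\begin{proof}
Assign the parts of $P$ to two sides by independent fair coins. Each edge of $\partial P$ is cut with probability $1/2$, and no other edge is cut. So $\Delta(A)$ is at most twice the corresponding maximum over cuts. By Bernstein's inequality, a given cut deviates by more than $\sqrt{2rmt}+t$ with probability at most $2e^{-t}$. Take $t=2sn$ and sum over the cuts.
\end{proof}

The number of edges of $A$ inside a vertex set, or inside the parts of a partition, is a difference of two quantities of the form $|A\cap\partial P|$. It is therefore within $2\Delta(A)$ of its mean.

\section{Connections with the Potts model and tree packing}\label{sec:potts}

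In this section we assume $\Lambda\ge10$. For smaller $L$, Theorem \ref{thm:entropy} is trivial because all the quantities in it lie in $[0,n\Lambda]$. Put
\[
\err=n\Lambda^{2/3},\qquad K=\max(\Lambda/w,\ \Lambda^{2/3}).
\]
We call $G$ \emph{light} if $pm\le2Kn$. In particular, $G$ is light if $mI\le2n\Lambda$. We analyze light graphs first and then reduce the general case to them.

\subsection{Analysis of light graphs}

Call a random variable $X$ \emph{negligible} if $\Pr(X>Cs\err)\le Ce^{-sn}$ for all $s\ge1$. This concerns the upper tail only, and it implies $\E X\le C\err$. A sum of a bounded number of negligible variables is negligible. By Markov's inequality, $X$ is negligible if $\E e^X\le e^{C\err}$.

Write $x\sim P$ if $x$ is constant on each part of $P$. There are $L^{|P|}$ such vectors. Let $\bar R(x)=\E[R(x)\mid\Gamma,\Sigma]$.

\begin{lemma}\label{lem:compare}
If $G$ is light, there are negligible variables $X,X'$ and a random probability distribution $\nu$ on partitions such that
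\begin{align}
\bar R(x)&\le e^{X}\sum_{P:\,x\sim P}\nu(P)\,e^{-w|\Gamma\cap\partial P|}\quad\text{for all }x,\label{upper}\\
\log Z&\ge\Psi-X'.\label{lower}
\end{align}
\end{lemma}

\begin{proof}
Given $\theta$, $\Gamma$ and $\Sigma$, the measurements outside $\Sigma$ are independent and uniform over the $L-1$ incorrect values. Hence
\begin{equation}\label{beta}
\bar R(x)=\exp\Bigl(-\sum_{e\in\partial x}\beta_e\Bigr),\qquad
\beta_e=\begin{cases}J,&e\in\Sigma,\\-b,&e\notin\Sigma,\end{cases}\qquad
e^b=1+\frac{pL}{(1-p)(L-1)} .
\end{equation}
Note that $0\le b\le J$ and $(1-p')(e^b-1)=p$.

\medskip\noindent\emph{Case 1: $w>\Lambda^{1/3}$.} Here $K=\Lambda^{2/3}$, so $pm\le2\err$. The variables $|\Gamma|$, $b|E\setminus\Sigma|$ and $\zeta|\Sigma\setminus\Gamma|$ are negligible, because
\[
\E e^{|\Gamma|}\le e^{2pm},\qquad \E e^{b|E\setminus\Sigma|}=(1+p)^m,\qquad \E e^{\zeta|\Sigma\setminus\Gamma|}\le\Bigl(1+\frac{e^\zeta-1}{L}\Bigr)^m\le e^{pm}.
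\]
Since $J\ge w$, equation (\ref{beta}) gives $\bar R(x)\le e^{b|E\setminus\Sigma|}e^{-w|\Gamma\cap\partial x|}$. Let $P$ be the partition into the connected components of $\Gamma\setminus\partial x$. Then $x\sim P$ and $\Gamma\cap\partial P=\Gamma\cap\partial x$. At most $2^{|\Gamma|}$ partitions arise in this way. Taking $\nu$ uniform on them proves (\ref{upper}) with $X=b|E\setminus\Sigma|+|\Gamma|$.

Next let $P$ be any partition. Each factor of $R(x)$ is at least $e^{-J}$ on $\Sigma$ and at least $1$ elsewhere. Summing over $x\sim P$ gives $\log Z\ge\Lambda|P|-J|\Sigma\cap\partial P|$. We may also apply this after merging parts along all edges of $\Sigma\cap\partial P$, which loses at most one part per edge. Thus $J$ may be replaced by $\min(J,\Lambda)$. By (\ref{channel}) we have $\zeta\ge w-1\ge1$, and so $\min(J,\Lambda)\le\min(w+3,2\zeta)$. Choosing $P$ to maximize $V$ gives
\[
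\log Z\ge\Psi-3|\Gamma|-2\zeta|\Sigma\setminus\Gamma|,
\]
which is (\ref{lower}).

\medskip\noindent\emph{Case 2: $w\le\Lambda^{1/3}$.} Here $mI\le2n\Lambda$. Also $\zeta\le\Lambda^{1/3}+2<\Lambda-\log2$, so $p<1/2$. It follows that $-\log(1-p)\le\log(1+2p)\le\zeta$, and hence $J\le2\zeta$. By (\ref{channel}),
\[
J^2p'm\le4(2+\zeta)Im\le Cn\Lambda^{4/3},\qquad w^2pm=wIm\le2n\Lambda^{4/3}.
\]
Lemma \ref{lem:cuts} now shows that
\begin{equation}\label{negl}
J\Delta(\Sigma)\ \text{ and }\ w\Delta(\Gamma)\ \text{ are negligible.}
\end{equation}

For $e\in\partial x$ we have $\beta_e=\log W_e(\theta)-\log\E[W_e(\theta+x)\mid\Gamma,\Sigma]$ and $\E W_e(\theta+x)=1-p^2$. Jensen's inequality gives $\E\beta_e\ge I$. Moreover $\beta_e-\E\beta_e=(J+b)(\mathbf 1\{e\in\Sigma\}-p')$. Therefore
\begin{equation}\label{potts}
\bar R(x)\le e^{2J\Delta(\Sigma)}\,e^{-I|\partial x|}.
\end{equation}

The last factor is the weight of $x$ in the ferromagnetic Potts model with coupling $I$. We expand it following Fortuin and Kasteleyn \cite{FK}. Open each edge independently with probability $1-e^{-I}$. Let $\nu_0(P)$ be the probability that every part of $P$ is connected by the open edges inside it. The open components form the partition $P$ with probability $\nu_0(P)e^{-I|\partial P|}$. Since $e^{-I|\partial x|}$ is the probability that $\partial x$ has no open edge,
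\begin{equation}\label{fk}
e^{-I|\partial x|}=\sum_{P:\,x\sim P}\nu_0(P)e^{-I|\partial P|}\le e^{w\Delta(\Gamma)}\sum_{P:\,x\sim P}\nu_0(P)e^{-w|\Gamma\cap\partial P|}.
\end{equation}
By a union bound, $\nu_0(P)$ is at most the sum of $I^{|F|}$ over the forests $F$ whose components are the parts of $P$. Each forest belongs to one partition, so
\[
\sum_P\nu_0(P)\le\sum_{j<n}\frac{(mI)^j}{j!}\le(2\Lambda)^ne^n\le e^{C\err}.
\]
Let $\nu$ be $\nu_0$ normalized. Then (\ref{negl})--(\ref{fk}) give (\ref{upper}).

For (\ref{lower}), let $P$ be a deterministic partition that maximizes $\Lambda|P|-I|\partial P|$. This maximum is at least $\Psi-w\Delta(\Gamma)$. Put
\[
\LR_P=L^{-|P|}\sum_{x\sim P}\ \prod_{e\in\partial P}W_e(\theta+x).
\]
Given all offsets within the parts of $P$, this is the density of $(\delta_e)_{e\in\partial P}$ with respect to the uniform law. Hence $\E\LR_P^{-1}=1$, and $-\log\LR_P$ is negligible. Restricting the sum in (\ref{RZ}) to $x\sim P$ and using (\ref{density}), we get
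\[
\log Z\ge\Lambda|P|+\log\LR_P-\sum_{e\in\partial P}\log W_e(\theta)\ge\Psi-w\Delta(\Gamma)-J\Delta(\Sigma)+\log\LR_P .\qedhere
\]
\end{proof}

The lemma yields both the entropy and the shape of the error.

\begin{proposition}\label{prop:light}
There is an absolute constant $C_0$ such that the following hold for every light graph.
\begin{enumerate}
\item[(a)] $|H(\theta\mid\delta)-\E\Psi|\le C_0\err$.
\item[(b)] With probability at least $1-C_0e^{-n}$ there is a partition $P^*$ such that $\theta'-\theta\sim P^*$, some largest level set $S^*$ of $\theta'-\theta$ is a part of $P^*$, and $V(P^*)\ge\Psi-C_0\err$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a set $B\subseteq\Z_L^n$ determined by $\Gamma$, Markov's inequality conditional on $(\Gamma,\Sigma)$ gives
\begin{equation}\label{markov}
\sum_{x\in B}R(x)\le e^{X''}\sum_{x\in B}\bar R(x)
\end{equation}
with $X''$ negligible. Summing (\ref{upper}) over all $x$ gives $\sum_x\bar R(x)\le e^X\sum_P\nu(P)e^{V(P)}\le e^{X+\Psi}$. Thus $\Psi-X'\le\log Z\le\Psi+X+X''$. Taking expectations proves (a).

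For (b), let $B$ be the set of errors $x$ for which no such partition exists. It is determined by $\Gamma$. Let $x\in B$, let $S$ be a largest level set of $x$, and suppose that $x\sim P$. Then $S$ is a union of parts of $P$. Let $P^S$ be the partition obtained by merging these parts. We have $x\sim P^S$, so $V(P^S)<\Psi-C_0\err$ by the definition of $B$.

For given $P$ and $S$, at most $L^{|P^S|}$ vectors $x$ arise, and $\partial P^S\subseteq\partial P$. There are at most $2^n$ choices of $S$. Hence (\ref{upper}) gives
\[
\sum_{x\in B}\bar R(x)\le e^X\,2^n\,e^{\Psi-C_0\err}.
\]
By (\ref{markov}) and (\ref{lower}), the conditional probability that $\theta'-\theta\in B$ is at most $2^n\exp(X+X'+X''-C_0\err)$. For large $C_0$ this is at most $e^{-n}$, except on an event of probability $Ce^{-n}$.
\end{proof}

\subsection{Analysis of general graphs}

We now place an arbitrary graph between two light graphs, one obtained by deleting edges and the other by contracting them. The tool is the matroid union theorem of Nash-Williams and Edmonds \cite[Chapter 51]{Schrijver}: the largest number of edges in a union of $k$ edge-disjoint forests of $G$ equals
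\begin{equation}\label{union}
\min_Q\bigl\{k(n-|Q|)+|\partial Q|\bigr\},
\end{equation}
where $Q$ ranges over partitions of the vertices.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Take $k=\lceil K/p\rceil$, so that $K\le pk\le2K$. Let $G'$ be a largest union of $k$ edge-disjoint forests, and let $Q$ attain (\ref{union}). A forest has at most $n-|Q|$ edges inside the parts of $Q$. So equality in (\ref{union}) forces $G'$ to contain $\partial Q$, and forces each of the $k$ forests to contain a spanning tree of every part of $Q$. Let $E_0$ be the set of edges of $G'$ inside these parts.

Let $G/Q$ be obtained by contracting each part of $Q$ and deleting loops. The graph $G'$ has fewer than $kn$ edges. Comparing $Q$ with the one-part partition in (\ref{union}) shows that $G/Q$ has at most $k(|Q|-1)$ edges. Both graphs are therefore light.

Write $H_G$ and $\Psi_G$ for the conditional entropy and for (\ref{psi}) on $G$. Discarding measurements can only increase the conditional entropy. Revealing all offsets within the parts of $Q$ can only decrease it, and leaves the model (\ref{model}) on $G/Q$. Also, the partitions of $G/Q$ are the partitions of $G$ that are coarser than $Q$. Hence
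\begin{equation}\label{sandwich}
H_{G/Q}\le H_G\le H_{G'},\qquad \Psi_{G/Q}\le\Psi_G\le\Psi_{G'} .
\end{equation}
By Proposition \ref{prop:light}(a), it remains to prove that
\begin{equation}\label{close}
\E\Psi_{G'}\le\E\Psi_{G/Q}+C\err .
\end{equation}

Let $P$ attain $\Psi_{G'}$. Let $\tilde P$ be the finest common coarsening of $P$ and $Q$, and put $r=|P|-|\tilde P|$. The edges of $E_0$ in any one forest join the parts of $P$ into those of $\tilde P$, so at least $r$ of them lie in $\partial P$. Let $\Delta_0$ be the discrepancy of Lemma \ref{lem:cuts} for $\Gamma\cap E_0$ in the graph $E_0$. Then
\[
Kr\le p\,|E_0\cap\partial P|\le|\Gamma\cap E_0\cap\partial P|+\Delta_0 .
\]
Multiply by $\Lambda/K$, which is at most $w$, and use $\partial\tilde P\subseteq\partial P\cap\partial Q$. This gives
\begin{align*}
\Psi_{G'}&=\Lambda|\tilde P|+\Lambda r-w|\Gamma\cap E_0\cap\partial P|-w|\Gamma\cap\partial Q\cap\partial P|\\
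&\le\Lambda|\tilde P|-w|\Gamma\cap\partial\tilde P|+\Lambda\Delta_0/K\ \le\ \Psi_{G/Q}+\Lambda\Delta_0/K .
\end{align*}
Lemma \ref{lem:cuts} gives $\E\Delta_0\le Cn\sqrt K$. Since $\Lambda/\sqrt K\le\Lambda^{2/3}$, this proves (\ref{close}).

Finally, let $w\le\Lambda^{1/3}$ and $\bar\Psi=\max_P\E V(P)$. Clearly $\bar\Psi\le\E\Psi_G$. Applying (\ref{negl}) to $G/Q$ gives $\E\Psi_{G/Q}\le\bar\Psi+C\err$. Together with (\ref{sandwich}) and (\ref{close}), this proves the second assertion.
\end{proof}

\section{Information Theoretic Thresholds}\label{sec:thresholds}

All the thresholds follow from Proposition \ref{prop:light}(b), whose notation we keep. Note that $\ov(\theta')=|S^*|/n$. Compare $P^*$ first with the partition obtained by breaking $S^*$ into singletons, and then with the one-part partition. On a light graph we find that, w.h.p.,
\begin{align}
\Lambda(|S^*|-1)-w\,e_\Gamma(S^*)&\le C_0\err,\label{split}\\
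w\,|\Gamma\cap\partial P^*|-\Lambda|P^*|&\le C_0\err.\label{merge}
\end{align}
When $L\to\infty$, the right sides are $o(n\Lambda)$.

\subsection{The dense subgraph criterion}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
If $mI\ge2n\Lambda$, then $pm\ge2n$ because $w\le\Lambda$. In that case $w|\Gamma|\ge\frac32n\Lambda$ w.h.p.

(a) By this observation and the hypothesis for the full vertex set, $mI\le2n\Lambda$ for large $n$. So $G$ is light. Fix $\kappa>0$. If $|S^*|\ge\kappa n$, the hypothesis makes the left side of (\ref{split}) at least $(\varepsilon\kappa n-1)\Lambda$, which is too large. Thus $\ov(\theta')\to0$ in probability, and Lemma \ref{lem:nothing} applies.

(b) We may assume $\varepsilon\le1/2$. If $mI>2n\Lambda$, lower $p$ until $mI=2n\Lambda$. By the observation above, the hypothesis still holds with $S$ the full vertex set. So we may assume $mI\le2n\Lambda$.

Define the gain of a partition over the partition into singletons by
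\[
g(P)=\sum_{S\in P}\bigl[w\,e_\Gamma(S)-\Lambda(|S|-1)\bigr].
\]
The difference $V(P)-g(P)$ does not depend on $P$. Put $\gamma=\varepsilon\kappa/2$. The hypothesis gives $\max_Pg(P)\ge2\gamma n\Lambda$, so $g(P^*)\ge\gamma n\Lambda$ w.h.p.

Choose $\eta>0$ so small that $2e^{1+2/\gamma}\eta/\gamma\le1/2$. Let $\kappa'$ correspond to $\eta$ in the definition of diffuse graphs. We show that w.h.p.\ no partition into parts of size at most $\kappa'n$ has gain at least $\gamma n\Lambda$. It then follows that $|S^*|>\kappa'n$, as required.

Suppose such a partition exists. Splitting its parts into their components in $\Gamma$ does not decrease the gain. So we may assume that the parts are the components of a forest $F\subseteq\Gamma$. Since $w\le\Lambda$, the parts contain at least $t=\gamma n\Lambda/w$ good edges outside $F$. For a given $F$ they contain at most $\eta m$ edges of $G$. Also $pm\le2t/\gamma$. By a union bound over $F$ and the Chernoff bound, the probability is at most
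\[
\sum_{F\subseteq E}p^{|F|}\Bigl(\frac{e\eta pm}{t}\Bigr)^t\le e^{pm}\Bigl(\frac{2e\eta}\gamma\Bigr)^t\le2^{-t}\le2^{-\gamma n}.\qedhere
\]
\end{proof}

\subsection{Nearly regular graphs and random graphs}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(a)]
By monotonicity we may assume $mI=(1\pm\varepsilon)n\Lambda$, that is, $dI=2(1\pm\varepsilon)\Lambda$. Then $G$ is light.

We claim that $dp\to\infty$. Otherwise $dp$ is bounded along a subsequence. There, (\ref{channel}) and $L\le d^{1+o(1)}$ give $w\le1+\log(1+pL)=o(\Lambda)$. So $dI=dpw=o(\Lambda)$, a contradiction. Since $pm/n\to\infty$, Lemma \ref{lem:cuts} gives $w\Delta(\Gamma)=o(wpm)=o(n\Lambda)$ w.h.p.

Take the minus sign. Every set $S$ spans at most $d|S|/2+o(m)$ edges. Hence $w\,e_\Gamma(S)\le(1-\varepsilon)\Lambda|S|+o(n\Lambda)$ uniformly in $S$, and Theorem \ref{thm:dense}(a) applies.

Take the plus sign. At most $n/\sqrt d$ parts of $P^*$ have more than $\sqrt d$ vertices. A vertex $i$ in any other part meets at least $d_i-\sqrt d$ edges of $\partial P^*$. Therefore $2|\partial P^*|\ge d|P^*|-o(m)$. Substituting this in (\ref{merge}) gives
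\[
\Bigl(I-\frac{2\Lambda}d\Bigr)|\partial P^*|\le o(n\Lambda).
\]
The factor in parentheses is $2\varepsilon\Lambda/d$, so $|\partial P^*|=o(m)$. The sample $\theta'$ has the correct offset on every edge outside $\partial P^*$.

Finally, suppose that $|S^*|\le(1-\eta)n$ for a fixed $\eta\le1/4$. Since $S^*$ is a largest part, some union of parts has between $\eta n$ and $(1-\eta)n$ vertices. It defines a cut with $o(m)$ edges, which is impossible in a well connected graph.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}(b)]
By (\ref{channel}), $w=\zeta+O(1)=\Lambda-\log d+O(1)$, so $w/\Lambda\to1-1/\alpha$. The good edges form a copy of $G(n,c/n)$. We apply Theorem \ref{thm:dense} conditionally on $G$. By Lemma \ref{lem:cuts}, applied to $G$ as a random subgraph of the complete graph, w.h.p.\ every partition into parts of size at most $\kappa n$ has at most $(\kappa+o(1))m$ edges inside its parts. So the graphs are diffuse.

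If $\alpha<\infty$ and $c<c_\alpha$, then $(1-1/\alpha)\varrho(c)<1$, and Theorem \ref{thm:dense}(a) applies.

If $\alpha=\infty$ and $c<1$, two given vertices $i\ne j$ lie in different components of $\Gamma$ w.h.p. In that case $\theta_i-\theta_j$ is uniform given $\Gamma$, $\delta$ and $\theta'$. Hence $\Pr(\theta'_i-\theta'_j=\theta_i-\theta_j)\to0$. It follows that $\E\ov(\theta')^2\to0$, and Lemma \ref{lem:nothing} applies.

If $c>c_\alpha$, then $(1-1/\alpha)\varrho(c)>1$. To apply Theorem \ref{thm:dense}(b), we must check that a densest subgraph of $\Gamma$ has linear size. Fix $\eta>0$ with $1+\eta<\varrho(c)$. The expected number of sets of $s$ vertices that span at least $(1+\eta)s$ good edges is at most
\[
\Bigl(\frac{en}s\Bigr)^s\Bigl(\frac{ecs}{2n}\Bigr)^{(1+\eta)s}=\bigl(O((s/n)^\eta)\bigr)^s .
\]
For small $\kappa$, the sum over $1\le s\le\kappa n$ tends to zero.
\end{proof}

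\subsection{The complete graph at a fixed resolution}

For fixed $L$, Proposition \ref{prop:light} excludes large overlaps only. We exclude the remaining ones by the second moment computation of \cite{PWBM}, which loses its factor of two only at large overlaps. We use a theorem of Agrawal \cite{Agrawal}. If $f$ is the empirical distribution of $n$ independent samples from the uniform law $u$ on $L$ points, and $D$ denotes relative entropy, then
\begin{equation}\label{agrawal}
\E\,e^{snD(f\|u)}\le(1-s)^{-(L-1)}\qquad(0\le s<1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Take $C_1=5C_0$. Choose $L_0$ so that $\Lambda\ge10$ and $1/L\le\varepsilon_L\le1/2$ for all $L\ge L_0$. By monotonicity we may assume $\lambda^2=(1\pm\varepsilon_L)4\Lambda/(L-1)$. This also applies to contiguity, since adding outliers preserves the uniform law. Then $nI/2\to(1\pm\varepsilon_L)\Lambda$, so $G$ is light. Moreover $w\to0$, and Lemma \ref{lem:cuts} gives $w\Delta(\Gamma)=o(n)$ w.h.p.

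(b) Since $S^*$ is a largest part, $|P^*|\le n-|S^*|+1$ and $|\partial P^*|\ge n(n-|S^*|)/2$. By (\ref{merge}), $\varepsilon_L\Lambda(n-|S^*|)\le C_0\err+o(n)$. Hence $|S^*|\ge4n/5-o(n)$ w.h.p.

(a) We have $w\,e_\Gamma(S^*)\le In|S^*|/2+o(n)$. By (\ref{split}), $\varepsilon_L\Lambda|S^*|\le C_0\err+o(n)$, so $|S^*|\le n/5+o(n)$ w.h.p. Thus $\theta'-\theta$ lies w.h.p.\ in the set
\[
A=\{x:\max_af_a(x)\le1/4\}.
\]
For $B\subseteq\Z_L^n$ put $\LR(B)=L^{-n}\sum_{x\in B}\prod_eW_e(\theta+x)$. Then $\LR=\LR(\Z_L^n)$ is the density of $\delta$ with respect to the uniform law. The ratio $\LR(B)/\LR$ is the conditional probability that $\theta'-\theta\in B$. In particular, $\LR(A)/\LR\to1$ in probability.

A direct calculation gives $\E W_e(\theta+x)=1+p^2(L\mathbf 1\{x_i=x_j\}-1)$, and these factors are independent. Since $\lambda^2L\le4\Lambda$,
\[
\E\prod_eW_e(\theta+x)\le\exp\Bigl(\tfrac12n\lambda^2L\|f(x)-u\|_2^2\Bigr)\le\exp\bigl(2n\Lambda\|f(x)-u\|_2^2\bigr).
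\]
Write $D(f\|u)=\sum_ah(f_a)$ with $h(y)=y\log(Ly)-y+1/L$. By Taylor's formula,
\[
\frac{h(y)}{(y-1/L)^2}=\int_0^1\frac{(1-t)\,dt}{(1-t)/L+ty},
\]
which decreases in $y$. At $y=1/4$ it is at least $4(\Lambda-1-\log4)\ge3\Lambda$. So $D(f(x)\|u)\ge3\Lambda\|f(x)-u\|_2^2$ on $A$. For every fixed $B\subseteq A$ we obtain
\begin{equation}\label{second}
\E\LR(B)\le L^{-n}\sum_{x\in B}e^{\frac23nD(f(x)\|u)}.
\end{equation}

By (\ref{agrawal}), $\E\LR(A)\le3^{L-1}$. Hence $\LR$ is bounded in probability. For every $M$, an event about $\delta$ of uniform probability $q$ has probability at most $\Pr(\LR>M)+Mq$. This proves contiguity.

Now fix $\eta>0$ and let $B=\{x\in A:D(f(x)\|u)\ge\eta\}$. By (\ref{second}) and (\ref{agrawal}) with $s=5/6$, we have $\E\LR(B)\le6^{L-1}e^{-\eta n/6}$. Also $\Pr(\LR<1/n)\le1/n$. Therefore $\LR(B)/\LR\to0$ in probability. It follows that $f(\theta'-\theta)\to u$ in probability, and Lemma \ref{lem:nothing} completes the proof.
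\end{proof}

\section{Connection with Spiked Matrices and Graph Matching}\label{sec:connections}

A factor of two between first and second moment bounds, as in (\ref{pwbm}), is familiar from other planted problems. For the block model with many communities it appears in \cite{BMNN}. Lesieur, Krzakala and Zdeborov\'a \cite{LKZ} used methods of statistical physics to predict the analogue of the constant $4$ in Theorem \ref{thm:fixed} for that model. For sparse spikes, such a gap was closed in \cite{PWB} by conditioning on the noise, and all-or-nothing transitions were proved in \cite{BMR,NZ}. Our separate treatment of large and small overlaps in Theorem \ref{thm:fixed} follows the same principle. On arbitrary graphs, the information percolation method \cite{AB,PW} gives impossibility bounds, but no matching estimators in general.

The two regimes of Theorem \ref{thm:explicit} have counterparts in the matching of correlated random graphs. Wu, Xu and Yu \cite{WXY} found an all-or-nothing transition for dense graphs. Ding and Du \cite{DD1,DD2} showed that in a sparser regime the threshold is set by the function $\varrho$ of Anantharam and Salez \cite{AS}. The idea that a densest subgraph can determine a recovery threshold comes from their work.

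The optimization (\ref{psi}) is known as the limit of the ferromagnetic Potts free energy when the number of colors tends to infinity on a fixed graph. For a given $\Gamma$ it can be solved in polynomial time \cite{AIPS}. The posterior distribution considered here has interactions of both signs, and the graph may be arbitrarily large and dense compared with $L$. Section \ref{sec:potts} shows that the same optimization still governs it, with an error that is uniform over all graphs.

\section{Summary and Further Applications}\label{sec:summary}

We have shown that Singer's entropy bound is the singleton term of an optimization over partitions, and that this optimization gives the conditional entropy on every graph up to $O(n\log^{2/3}L)$. For $L\to\infty$ it also gives the threshold for partial recovery on diffuse graphs. On the complete graph with $L\to\infty$ and $L\log L\ll n$, the threshold of the eigenvector method exceeds the optimal one by the factor $(1+o(1))\sqrt{L/(4\log L)}$.

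The cyclic structure of $\Z_L$ was used only to bound the correlation $\langle v,z\rangle$. For any finite group of order $L$, with measurements of $\theta_i\theta_j^{-1}$, one writes the posterior sample as $\theta'_i=\theta_ix_i$. An offset is again correct exactly when $x_i=x_j$. The statements about entropy, overlap and contiguity then hold with the same proofs. This covers, for example, the synchronization of permutations.

Some questions remain open. We do not know whether the exponent $2/3$ in Theorem \ref{thm:entropy} is optimal. We have not determined the best possible overlap above the threshold in Theorem \ref{thm:explicit}(b). Finally, we give no efficient implementation of posterior sampling. For fixed $L$, the low degree bounds of Kunisky \cite{Kunisky} suggest that no efficient method succeeds below the eigenvector threshold.

\end{document}
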